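# Sharp Decay Rates for Barrier Functions with an Infinite Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters based on control barrier functions (CBFs) use a class $\mathcal K$ function $\alpha$ to limit how fast each constraint may decay. This paper determines which $\alpha$ suffice when the safe set is defined by infinitely many constraints, which may be redesigned as long as the set is kept exactly. We consider compact forward invariant sets with well-posed constraints and impose the barrier inequality on the set itself. Given moduli of continuity for the constraint gradients and the closed-loop vector field, we prove that $\alpha$ can certify every such set, up to a constant gain, if and only if an explicit integral condition holds. For $\beta$-Hölder gradients and $\kappa$-Hölder dynamics, the critical rate is $s^{\kappa/(1+\min\{\beta,\kappa\})}$. For Lipschitz dynamics and constraints that are only continuously differentiable, the condition is $\int_0^1 ds/\alpha(s)<\infty$. In particular, no locally Lipschitz $\alpha$ suffices, even for a pair of undamped oscillators. For $C^2$ dynamics, every $\alpha$ suffices if the boundary contains no complete orbit. We apply these results to optimal-decay filters and backup CBFs.

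## I. Introduction

Control barrier functions (CBFs) [1] turn Nagumo's boundary condition for set invariance [2] into an inequality $\dot h\ge-\alpha(h)$ that can be enforced throughout a safe set. The class $\mathcal K$ function $\alpha$ is chosen by the designer and is most often linear. For a single constraint, converse theorems support this choice. On a compact invariant set some $\alpha$ always exists [1], and under smoothness and regularity assumptions the comparison function can be taken locally Lipschitz [3]; see [4] for further converse results. Only a gain then remains to be found, and optimal-decay (OD) filters [5], [6] select it online.

Many safe sets, including those of the backup CBF method [7]–[9], are defined by infinitely many constraints. Cohen, Ong, Mestres and Ames [10] developed CBF theory for this setting. Under a well-posedness assumption, they show that invariance for Lipschitz dynamics is equivalent to the barrier inequality with any $\alpha$, provided the gain may depend on both the constraint and the state. Their filter uses one gain for all constraints, and they prove it feasible when, at each boundary point, some input points strictly inward.

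Strictness is often unavailable, because the boundary of a maximal safe set typically contains trajectories. Without it, one gain can be too few. Gessow, Wu, Ames and Lopez [11] show this for a given matrix-valued constraint and remedy it with a matrix multiplier. The linear version of the phenomenon is classical: a matrix whose flow preserves a non-polyhedral cone need not preserve that cone after any multiple of the identity is added to it [12].

These failures concern one representation of the set. Infeasibility on an invariant set can often be repaired by changing the constraints [13]. For example, the half-planes defining a disc admit no linear rate under rotation, whereas $1-|x|^2$ admits every rate. This raises the question studied here: *if one may choose any well-posed family of constraints that defines the same set, which functions $\alpha$ can certify every invariant set?*

We answer this question for compact sets, allowing one constant gain. Theorem 1 gives a necessary and sufficient condition for arbitrary moduli of continuity of the constraint gradients and the dynamics. Theorem 2 refines it for $C^2$ dynamics. The main cases are listed below. In each row, the original and the redesigned constraints belong to the stated class.

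| Closed-loop vector field | Constraints | $\alpha$ always suffices if and only if |
|---|---|---|
| $\kappa$-Hölder | $C^{1,\beta}$ | $\liminf_{s\to0}\alpha(s)/s^{\kappa/(1+\min\{\beta,\kappa\})}>0$ |
| Lipschitz | $C^{1,1}$ | $\liminf_{s\to0}\alpha(s)/\sqrt s>0$ |
| Lipschitz | $C^1$ | $\int_0^1ds/\alpha(s)<\infty$ |
| $C^2$, no equilibrium on the boundary | $C^1$ or $C^{1,\beta}$ | $\int_0^1ds/\alpha(s)<\infty$ |
| $C^2$, no complete orbit in the boundary | $C^1$ or $C^{1,\beta}$ | no condition |

The positive results need no strictness, and the negative results hold for every representation in the stated class. For Lipschitz dynamics, rougher constraints permit slower decay, but no loss of smoothness makes a linear rate sufficient in general. We close with the consequences for the filter of [10] and for backup CBFs.

## II. Background and Problem Formulation

Consider a control affine system:
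$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathcal U\subseteq\mathbb R^m,\tag{1}$$
and a controller $k$ whose closed-loop vector field is continuous:
$$\dot x=f(x)+g(x)k(x)=:F(x).\tag{2}$$
Throughout, $\mathcal S\subset\mathbb R^n$ is nonempty and compact. It is *forward invariant* if all solutions of (2) that start in $\mathcal S$ remain there. A class $\mathcal K$ function is continuous and strictly increasing on $[0,\infty)$ and vanishes at zero. We write $\nabla$ for the gradient in $x$.

**Definition 1** (Description). Let $\mathcal T$ be a compact subset of a Euclidean space, and let $h:\mathcal T\times\mathbb R^n\to\mathbb R$ and $\nabla h$ be continuous. We call $h$ a *description* of $\mathcal S$ if:
$$\mathcal S=\{x\in\mathbb R^n\mid h(\tau,x)\ge0,\ \forall\tau\in\mathcal T\},\tag{3}$$
and, for each $x\in\mathcal S$, there is $v\in\mathbb R^n$ with $\nabla h(\tau,x)\cdot v>0$ for all $\tau\in\mathrm{Act}(x):=\{\tau\mid h(\tau,x)=0\}$.

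The last requirement is the well-posedness assumption of [10]. It implies that $x\in\mathcal S$ lies on $\partial\mathcal S$ exactly when $\mathrm{Act}(x)\ne\emptyset$. We say that $h$ has *rate* $\alpha\in\mathcal K$ if there is a constant $\theta\ge0$ such that:
$$\nabla h(\tau,x)\cdot F(x)\ge-\theta\,\alpha(h(\tau,x)),\qquad\forall(\tau,x)\in\mathcal T\times\mathcal S.\tag{4}$$
For locally Lipschitz $F$, this inequality implies forward invariance [10, Thm. 1]. It also makes $(k(x),\theta)$ feasible, at every $x\in\mathcal S$, for the OD filter of [10]:
$$\begin{aligned}\min_{u\in\mathcal U,\ \omega\ge0}\quad&|u-k_{\rm d}(x)|^2+c_\omega(\omega-\theta_{\rm d})^2\\ \text{s.t.}\quad&\nabla h(\tau,x)\cdot(f(x)+g(x)u)\ge-\omega\,\alpha(h(\tau,x)),\quad\forall\tau\in\mathcal T,\end{aligned}\tag{5}$$
where $k_{\rm d}$ and $\theta_{\rm d}$ are nominal values and $c_\omega>0$.

We use two standard facts about the compact set of active gradients:
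$$\mathcal P:=\{(a,\nabla h(\tau,a))\mid a\in\mathcal S,\ \tau\in\mathrm{Act}(a)\}.$$

- **(F1)** There is $c>0$ such that, at every boundary point, every convex combination of active gradients has norm at least $c$. This follows from well-posedness, Carathéodory's theorem and compactness.
- **(F2)** If a $C^1$ function attains its minimum over $\mathcal S$ at $a$, then its gradient at $a$ is a nonnegative combination of finitely many active gradients. This is John's multiplier rule [14], where (F1) excludes the abnormal case.

In particular, where $\partial\mathcal S$ is a $C^1$ hypersurface, each active gradient is an inward normal of length at least $c$.

A *modulus* is a concave class $\mathcal K$ function. A modulus $\mu$ is subadditive, and $\mu(r)/r$ is nonincreasing. A description is of class $C^{1,\mu}$ if $|\nabla h(\tau,x)-\nabla h(\tau,x')|\le C\mu(|x-x'|)$ for all $\tau$ and all $x,x'$ in an open ball containing $\mathcal S$. Likewise, $F$ is of class $C^{0,\nu}$ if $|F(x)-F(x')|\le C\nu(|x-x'|)$ on such a ball. We write $C^{1,\beta}$ when $\mu(r)=r^\beta$. By uniform continuity, every description is of class $C^{1,\mu}$ for some modulus $\mu$.

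The letter $C$ denotes constants that may change from line to line but do not depend on the points or indices under consideration. A $C^{1,\mu}$ description satisfies, for $a,x\in\mathcal S$:
$$|h(\tau,x)-h(\tau,a)-\nabla h(\tau,a)\cdot(x-a)|\le C|x-a|\,\mu(|x-a|),\tag{6}$$
and therefore:
$$p\cdot(x-a)\ge-C|x-a|\,\mu(|x-a|),\qquad\forall(a,p)\in\mathcal P,\ x\in\mathcal S.\tag{7}$$

**Definition 2** (Completeness). A function $\alpha\in\mathcal K$ is *complete for $(\mu,\nu)$* if the following holds in every dimension. Whenever $\mathcal S$ has a $C^{1,\mu}$ description and is forward invariant for a $C^{0,\nu}$ vector field, it has a $C^{1,\mu}$ description with rate $\alpha$ for that vector field.

The new description may use a different index set. Our goals are to obtain:

1. A necessary and sufficient condition for completeness;
2. The corresponding condition when no modulus is prescribed for the constraints;
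3. Conditions on the boundary dynamics under which slower rates suffice;
4. Consequences for the feasibility of (5) and of backup CBF filters.

## III. Decay Rates Under Infinite Constraints

The barrier inequality bounds from below the time that a constraint takes to become active. Define:
$$\Theta(s):=\int_0^s\frac{dt}{\alpha(t)}\in[0,\infty].\tag{8}$$
This function is either finite everywhere or infinite for all $s>0$. The mean $\Theta(s)/s$ is nonincreasing and is at least $1/\alpha(s)$. Suppose a $C^1$ function $\eta\ge0$ satisfies $\dot\eta\ge-\theta\alpha(\eta)$ on $[0,t]$ and $\eta(t)=0$. Integrating up to its first zero gives:
$$\Theta(\eta(0))\le\theta t.\tag{9}$$
We will show that completeness is equivalent to:
$$\limsup_{r\to0^+}\ \nu(r)\,\frac{\Theta(\rho(r))}{\rho(r)}<\infty,\qquad\rho(r):=r\big(\mu(r)+\nu(r)\big).\tag{10}$$

The proof of sufficiency builds one new constraint for each active gradient of the given description. The first lemma assembles such functions into a description. They need not depend continuously on the gradient from which they were built.

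**Lemma 1** (Assembling a description). *Let $h$ be a description of $\mathcal S$, let $\mu$ be a modulus, and fix $C>0$ and $\theta\ge0$. Suppose that for each $(a,p)\in\mathcal P$ there is $H\in C^1(\mathbb R^n)$ such that:*

- *(i) $|\nabla H(x)-\nabla H(x')|\le C\mu(|x-x'|)$ on $\mathbb R^n$;*
- *(ii) $H(a)=0$ and $\nabla H(a)=p$;*
- *(iii) $H\ge0$ and $H+|\nabla H|\ge1/C$ on $\mathcal S$;*
- *(iv) $\nabla H\cdot F\ge-\theta\alpha(H)$ on $\mathcal S$.*

*Then $\mathcal S$ has a $C^{1,\mu}$ description, indexed by a compact subset of $\mathbb R$, that satisfies (4) with the same $\theta$.*

*Proof.* Let $\mathcal H$ be the set of all functions satisfying (i)–(iv) for some $(a,p)\in\mathcal P$. It is closed under locally uniform convergence of functions and gradients, so it is a compact metrizable space by the Arzelà–Ascoli theorem. Every nonempty compact metrizable space is a continuous image of the Cantor set [15, Thm. 4.18]. We may therefore index $\mathcal H$ by the Cantor set, with values and gradients jointly continuous in the index and the state.

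Let $x\notin\mathcal S$, let $a$ be a nearest point of $\mathcal S$, and put $d=|x-a|$. By (F2), $a-x=\sum_i\lambda_ip_i$ with $\lambda_i\ge0$ and $(a,p_i)\in\mathcal P$. By (F1), $\sum_i\lambda_i\le d/c$. Since $d^2=\sum_i\lambda_i\,p_i\cdot(a-x)$, some $i$ satisfies $p_i\cdot(x-a)\le-cd$. The function associated with $(a,p_i)$ then satisfies:
$$H(x)\le-cd+Cd\,\mu(d).$$
This is negative when $d\le d_0$, for a fixed $d_0>0$. To exclude the remaining points, add one isolated index carrying a smooth function that equals $1$ near $\mathcal S$ and $-1$ at distance at least $d_0$ from $\mathcal S$. The resulting family satisfies (3) and (4).

Finally, suppose $H\in\mathcal H$ vanishes at $x\in\mathcal S$. By (iii) and (F2), $\nabla H(x)$ is a nonzero nonnegative combination of active gradients of $h$. The direction $v$ of Definition 1 thus satisfies $\nabla H(x)\cdot v>0$, which proves well-posedness. ∎

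Each new constraint will be a minimum over a look-ahead time, an idea familiar from backup CBFs [8] and barrier-value functions [16]. We look ahead along a straight line and charge a convex price for doing so. The result is an infimal convolution, which inherits smoothness by a standard argument of convex analysis. Put $\Omega(r):=\int_0^r\mu(t)\,dt$, and note that $r\mu(r)/2\le\Omega(r)\le r\mu(r)$.

**Lemma 2** (Look-ahead function). *Let $p,b\in\mathbb R^n$ and $K,s_0>0$, and let $E:[0,s_0]\to\mathbb R$ be convex and $C^1$. Define:*
$$G(z):=\min_{s\in[0,s_0]}\big\{p\cdot(z+sb)+K\Omega(|z+sb|)+E(s)\big\}.\tag{11}$$
*Then $G$ is $C^1$ and $|\nabla G(z)-\nabla G(z')|\le12K\mu(|z-z'|)$. If $s$ is a minimizer at $z$ and $w=z+sb$, then $|\nabla G(z)-p|=K\mu(|w|)$. If also $s<s_0$, then $\nabla G(z)\cdot b\ge-E'(s)$.*

*Proof.* The function $W(w)=\Omega(|w|)$ is convex, with $\nabla W(w)=\mu(|w|)w/|w|$ and $\nabla W(0)=0$. For $|w|\ge|w'|>0$ and $d=|w-w'|$:
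$$|\nabla W(w)-\nabla W(w')|\le\mu(d)+\mu(|w'|)\min\{2,d/|w'|\}\le3\mu(d).$$
The final bound also holds for $w'=0$.

The expression in (11) is jointly convex in $(z,s)$, so $G$ is convex. Let $s$ be a minimizer at $z$, and put $\xi=p+K\nabla W(z+sb)$. Using the same $s$ at $z+e$ gives:
$$G(z+e)\le G(z)+\xi\cdot e+3K|e|\,\mu(|e|).$$
Together with $G(z+e)\ge2G(z)-G(z-e)$, this shows that $G$ is differentiable with $\nabla G(z)=\xi$.

Now let $|e|=|z'-z|=d$. Convexity gives:
$$G(z'+e)\ge G(z)+\nabla G(z)\cdot(z'-z)+\nabla G(z')\cdot e.$$
Comparing this with the upper bound at $z$ yields $(\nabla G(z')-\nabla G(z))\cdot e\le12Kd\,\mu(d)$, which proves the gradient estimate. The last assertion is the first-order condition for increasing $s$. ∎

To use Lemma 2, we need coordinates in which the trajectory arriving at a given point is nearly straight. Exact flow coordinates are not regular enough, and they degenerate near equilibria. We instead straighten a trajectory of a regularized vector field, obtained from a variant of McShane's formula [17]. For bounded $\nu$, define:
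$$\ell(r):=\frac{r\mu(r)}{\nu(r)},\qquad q(s):=\ell^{-1}(4s).\tag{12}$$
With $\ell(0)=0$, the function $\ell$ is an increasing homeomorphism of $[0,\infty)$, because $r/\nu(r)$ is nondecreasing and unbounded.

**Lemma 3** (Approximate straightening). *Suppose that $\mu\le1/(10\sqrt n)$, that $\nu$ is bounded, and that $|F(x)-F(x')|\le\nu(|x-x'|)$ on $\mathbb R^n$. Let $a\in\mathbb R^n$ and $b=F(a)$. There is a $C^1$ diffeomorphism $X$ of $\mathbb R^n$ with $X(0)=a$, $DX(0)=I$ and:*
$$\|DX-I\|\le\tfrac12,\qquad\|DX(z)-DX(z')\|\le2\sqrt n\,\mu(|z-z'|),$$
*such that $\tilde F(z):=DX(z)^{-1}F(X(z))$ satisfies, for all $z\in\mathbb R^n$ and $s\ge0$:*
$$|\tilde F(z)-b|\le10\sqrt n\ \nu\big(\max\{|z+sb|,\,q(s)\}\big).\tag{13}$$

*Proof.* If $b=0$, take $X(z)=a+z$. Otherwise, define the modulus $\hat\nu:=\min\{\nu,|b|\mu\}$ and the functions:
$$\Delta(R):=\max_{0\le r\le R}\big(\nu(r)-\hat\nu(r)\big),\qquad e(x):=\Delta(2|x-a|).$$
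Since $|x-x'|\le2\max\{|x-a|,|x'-a|\}$, each component of $F$ satisfies:
$$|F_i(x)-F_i(x')|\le\hat\nu(|x-x'|)+e(x)+e(x').$$
Hence the functions:
$$\hat F_i(x):=\inf_{x'}\big\{F_i(x')+e(x')+\hat\nu(|x-x'|)\big\}$$
satisfy $|\hat F_i(x)-\hat F_i(x')|\le\hat\nu(|x-x'|)$ and $|\hat F_i-F_i|\le e$. In particular, $\hat F(a)=b$ and $|\hat F-b|\le|b|/2$ everywhere.

By Peano's theorem, there is a solution $\gamma:\mathbb R\to\mathbb R^n$ of $\dot\gamma=\hat F(\gamma)$ with $\gamma(0)=a$. Its speed is at most $2|b|$, so:
$$|\dot\gamma(t)-\dot\gamma(t')|\le2\sqrt n\ \hat\nu(|b||t-t'|).\tag{14}$$
If $0<r\le4|b|s$ and $\nu(r)>\hat\nu(r)$, then $\ell(r)<r/|b|\le4s$, and thus $r\le q(s)$. It follows that:
$$|F(\gamma(-s))-\dot\gamma(-s)|\le\sqrt n\,\Delta(4|b|s)\le\sqrt n\,\nu(q(s)).\tag{15}$$

Put $t(z)=b\cdot z/|b|^2$ and $X(z):=z+\gamma(t(z))-t(z)b$. Then:
$$DX(z)=I+\big(\dot\gamma(t(z))-b\big)b^\top/|b|^2.$$
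The two bounds on $DX$ follow from $|\dot\gamma-b|\le|b|/2$ and from (14) with $\hat\nu\le|b|\mu$. The first bound makes $X$ a global diffeomorphism, with $X$ and $X^{-1}$ both $2$-Lipschitz.

Let $w=z+sb$. We have $DX(z)b=\dot\gamma(t(z))$, $X(-sb)=\gamma(-s)$ and $|b||t(z)+s|\le|w|$. Inserting $F(\gamma(-s))$ and $\dot\gamma(-s)$, and using (14) and (15), gives:
$$|\tilde F(z)-b|\le2\,|F(X(z))-\dot\gamma(t(z))|\le2\Big[\nu(2|w|)+\sqrt n\,\nu(q(s))+2\sqrt n\,\nu(|w|)\Big].$$
This implies (13). ∎

We can now prove the main result.

**Theorem 1** (Complete decay rates). *Let $\mu$ and $\nu$ be moduli. A function $\alpha\in\mathcal K$ is complete for $(\mu,\nu)$ if and only if (10) holds. If (10) fails, there is a counterexample in which $\mathcal S$ is a convex subset of the plane.*

*Proof.* **Sufficiency.** Let $\mathcal S$ have a $C^{1,\mu}$ description and be forward invariant for $F\in C^{0,\nu}$.

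*Step 1: normalization.* Replace $\mu$ by $\mu/(10\sqrt n(1+\mu))$ and $\nu$ by $\nu/(1+\nu)$. These are moduli, comparable to the original ones on bounded intervals, so the regularity classes are unchanged. Condition (10) is also unchanged, because $\Theta$ is increasing and $\Theta(s)/s$ is nonincreasing.

Next, multiply $F$ by a smooth cutoff equal to $1$ near $\mathcal S$ and by a small positive constant. This preserves invariance and only rescales $\theta$. We may thus assume that $|F|\le1$ and that Lemma 3 applies. Choose $\Lambda,r_0>0$ such that:
$$\Theta(\rho(r))\le\Lambda\,\rho(r)/\nu(r),\qquad0<r\le r_0.\tag{16}$$
Fix $(a,p)\in\mathcal P$, and take $b$, $X$ and $\tilde F$ from Lemma 3. All constants below are independent of $(a,p)$.

*Step 2: a look-ahead estimate.* We claim that there is $C_1>0$ such that, whenever $X(z)\in\mathcal S$ and $s\ge0$:
$$p\cdot w\ge-C_1R\,\mu(R),\qquad w:=z+sb,\quad R:=\max\{|w|,q(s)\}.\tag{17}$$
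For $s=0$, this follows from (7) and the bound $|X(z)-a-z|\le2\sqrt n\,|z|\mu(|z|)$.

For $s>0$, let $x(t)\in\mathcal S$ be a solution of (2) starting at $X(z)$, and put:
$$w(t):=X^{-1}(x(t))+(s-t)b,\qquad t\in[0,s].$$
As long as $|w(t)|\le2R$, inequality (13) with $s-t$ in place of $s$ gives $|\dot w(t)|\le20\sqrt n\,\nu(R)$. Since $4s=\ell(q(s))\le\ell(R)$, we have $s\nu(R)\le R\mu(R)/4$. Hence:
$$|w(t)-w|\le5\sqrt n\,R\mu(R)\le R/2.$$
Thus $|w(t)|$ never reaches $2R$, and the last bound holds on all of $[0,s]$. As $X(w(s))=x(s)\in\mathcal S$, the case already proved gives $p\cdot w(s)\ge-CR\mu(R)$. These two estimates yield (17).

*Step 3: the new constraint.* Put $s_0=\Theta(\rho(r_0))/(16\Lambda)$, and define on $[0,s_0]$:
$$E_1(s):=\Theta^{-1}(16\Lambda s),\qquad E_2(s):=\int_0^s\nu(q(2t))\,dt.$$
Both functions are convex and $C^1$, with $E_1'=16\Lambda\,\alpha(E_1)$ and $E_1(s_0)=\rho(r_0)$. By (12):
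$$E_2(s)\ge\tfrac s2\,\nu(q(s))=\tfrac18\,q(s)\mu(q(s)).$$
Therefore $R\mu(R)\le2\Omega(|w|)+8E_2(s)$ in (17).

Let $G$ be given by (11) with $K=8C_1+1$ and $E=K(E_1+E_2)$, and set $H:=G\circ X^{-1}$. If $x=X(z)\in\mathcal S$ and $s$ is a minimizer at $z$, then (17) gives:
$$H(x)\ge\Omega(|w|)+E_1(s)\ge0.\tag{18}$$

We verify the hypotheses of Lemma 1. Property (i) follows from Lemmas 2 and 3 and the bound $|\nabla G|\le|p|+K$. At $z=0$, the choice $s=0$ gives the value zero and is a minimizer by (18). Hence $H(a)=0$ and $\nabla H(a)=p$, which is (ii). By (18), there is a fixed threshold such that $H(x)$ below it forces $K\mu(|w|)\le c/2$. In that case $|\nabla G(z)|\ge c/2$ and $|\nabla H(x)|\ge c/4$, which proves (iii).

*Step 4: the decay estimate.* The function $\dot H:=\nabla H\cdot F$ is uniformly bounded and has modulus of continuity $C(\mu+\nu)$. Following a solution from $x\in\mathcal S$ for a time $r>0$ gives:
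$$0\le H(x(r))\le H(x)+r\dot H(x)+C\rho(r).\tag{19}$$
If $H(x)=0$, dividing by $r$ and letting $r\to0$ yields $\dot H(x)\ge0$. If $H(x)\ge\rho(r_0)$, then (iv) holds for large $\theta$ because $\dot H$ is bounded.

In the remaining case, write $H(x)=\rho(r)$ with $0<r<r_0$. From (16) and $\Theta(H)\ge H/\alpha(H)$, we obtain:
$$\nu(r)\le\Lambda\,\alpha(H(x)).\tag{20}$$
If $\mu(r)\le\nu(r)$, then (19) gives $\dot H(x)\ge-C\nu(r)$, and (iv) follows from (20).

Suppose instead that $\mu(r)>\nu(r)$, so that $H(x)\le2r\mu(r)$. Inequality (18) has three consequences for a minimizer $s$:

- Since $E_1(s)<\rho(r_0)$, we have $s<s_0$.
- Since $|w|\mu(|w|)\le2\Omega(|w|)\le4r\mu(r)$, we have $|w|\le4r$.
- Since $16\Lambda s\le\Theta(H(x))\le2\Lambda\ell(r)$ by (16), we have $q(2s)\le r$.

Lemma 2 and (13) now give:
$$\dot H(x)=\nabla G(z)\cdot b+\nabla G(z)\cdot(\tilde F(z)-b)\ge-K\big[16\Lambda\,\alpha(H(x))+\nu(r)\big]-C\nu(4r).$$
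Together with (20), this proves (iv). Lemma 1 provides the required description.

**Necessity.** Suppose that (10) fails. We construct a boundary with a sequence of small rounded corners, each traversed too quickly for (9) to hold.

Choose $r_j\to0$ such that $M_j:=\nu(r_j)\Theta(\rho(r_j))/\rho(r_j)\to\infty$, where $M_j=\infty$ is allowed. With $\bar\mu=\mu+\nu$, put:
$$K_j=\min\{M_j^{1/2},\bar\mu(r_j)^{-1/2}\},\qquad\delta_j=K_j\bar\mu(r_j),\qquad v_j=\nu(r_j)/\delta_j.$$
Then $K_j\to\infty$, $\delta_j\to0$ and $v_j\le1/K_j\to0$. After passing to a subsequence, $l_j:=\nu^{-1}(v_j)$ is defined and $\sum_j(\delta_j+r_j+2l_j)<1$. Choose intervals $I_j=[t_j-r_j,t_j]$ whose open $l_j$-neighborhoods $I_j'$ are disjoint subsets of $(0,1)$. Define $\psi$ and $V$ on $\mathbb R$ by $\psi(0)=0$ and:
$$\psi'(t)=\int_0^t\sum_j\frac{\delta_j}{r_j}\mathbf 1_{I_j},\qquad V(t)=\sup_j\max\big\{0,\ v_j-\nu(\operatorname{dist}(t,I_j))\big\}.$$
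The function $\psi$ is convex and $C^1$, with $0\le\psi'\le1$. The function $V$ has modulus $\nu$, equals $v_j$ on $I_j$, is at most $v_j$ on $I_j'$, and vanishes outside $\bigcup_jI_j'$. Set:
$$\begin{aligned}\mathcal S&=\{x\in\mathbb R^2\mid0\le x_1\le1,\ \psi(x_1)\le x_2\le2\},\\ F(x)&=V(x_1)\,\max\{0,1-|x_2-\psi(x_1)|\}\ \big(1,\psi'(x_1)\big).\end{aligned}$$
The convex body $\mathcal S$ has the description $\max_{y\in\mathcal S}\tau\cdot(y-x)$, $|\tau|=1$, which is affine in $x$.

Along every solution, $x_2-\psi(x_1)$ is constant and $x_1$ is nondecreasing. Starting in $\mathcal S$, the coordinate $x_1$ cannot exceed $1$, and every moving point satisfies $x_2<\psi(x_1)+1\le2$. Thus $\mathcal S$ is forward invariant.

To show that $F\in C^{0,\nu}$, it suffices to bound the increments of $V\psi'$. Let $d=|t-t'|$. If $t$ and $t'$ lie in the same $I_j'$, then $v_j\delta_j=\nu(r_j)$ gives:
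$$|(V\psi')(t)-(V\psi')(t')|\le\nu(d)+\nu(r_j)\min\{1,d/r_j\}\le2\nu(d).$$
Otherwise, $V$ vanishes somewhere on the segment from $t$ to $t'$. Then $V(t),V(t')\le\nu(d)$, and the same bound holds.

Now suppose that some $C^{1,\mu}$ description $h$ of $\mathcal S$ satisfies (4). Let $\tau$ be active at $a_j=(t_j,\psi(t_j))$. Its gradient there is $\lambda(-\psi'(t_j),1)$ with $\lambda\ge c/2$. At $a_j'=(t_j-r_j,\psi(t_j-r_j))$, inequality (6) gives:
$$h(\tau,a_j')\ge\tfrac12\lambda\delta_jr_j-Cr_j\mu(r_j)\ge\big(\tfrac c4K_j-C\big)\rho(r_j)\ge\rho(r_j)$$
for large $j$. A solution travels from $a_j'$ to $a_j$ in time $r_j/v_j=K_j\rho(r_j)/\nu(r_j)$. Hence (9) yields $M_j\le\theta K_j$. Since $K_j^2\le M_j$ and $K_j\to\infty$, this is a contradiction. ∎

For Hölder moduli, the integral condition reduces to a critical exponent.

**Corollary 1** (Critical exponent). *Let $\mu(r)=r^\beta$ and $\nu(r)=r^\kappa$ with $\beta,\kappa\in(0,1]$. Then $\alpha$ is complete for $(\mu,\nu)$ if and only if:*
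$$\liminf_{s\to0^+}\frac{\alpha(s)}{s^{a_*}}>0,\qquad a_*:=\frac{\kappa}{1+\min\{\beta,\kappa\}}.$$

*Proof.* Near zero, $\rho(r)$ is comparable to $r^{1+\min\{\beta,\kappa\}}$, so (10) states that $\Theta(s)/s=O(s^{-a_*})$. This implies the displayed bound because $\Theta(s)/s\ge1/\alpha(s)$. The converse follows by integration, as $a_*<1$. ∎

**Remark 1.** For $\beta=\kappa=1$, no redesign is needed to attain the critical rate. Applying (19) to $h(\tau,\cdot)$ with $r=\sqrt{h(\tau,x)}$ shows that every $C^{1,1}$ description has rate $\sqrt s$. This is the argument behind Glaeser's inequality [18]. Theorem 1 adds that no redesign in this class can improve on the square root in general. For $\beta<\kappa=1$, the critical exponent exceeds $1/2$, and redesign is essential.

## IV. Decay Rates Under Smooth Dynamics

The counterexample in Theorem 1 is tailored to $\alpha$. We now show that, for Lipschitz dynamics, the worst case already occurs for fixed linear systems. Let $J$ be the rotation of the plane by $\pi/2$, and consider:
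$$\begin{aligned}\mathcal S_1&=\{(y,\bar y)\in\mathbb R^2\times\mathbb R\mid|y|+|\bar y|\le1\},&F_1&=(Jy,\ 0),\\ \mathcal S_2&=\{(y,\bar y)\in\mathbb R^2\times\mathbb R^2\mid|y|+|\bar y|\le1\},&F_2&=(Jy,\ \sqrt2J\bar y).\end{aligned}\tag{21}$$
The first system is an oscillator with a constant offset, and the second has two undamped modes. In each case, $\mathcal S_i$ is the largest forward invariant subset of the slab $|y_1+\bar y_1|\le1$. Both sets are convex bodies, so they have affine descriptions.

**Proposition 1** (Linear obstructions).

- *(a) If $\mathcal S_1$ has a $C^{1,\mu}$ description with rate $\alpha$ for $F_1$, then (10) holds with $\nu(r)=r$.*
- *(b) If $\mathcal S_2$ has any description with rate $\alpha$ for $F_2$, then $\Theta$ is finite.*

*Proof.* (a) For $0<R<1$, consider the boundary solution $x_R(t)=(R\cos t,R\sin t,1-R)$. A constraint $\tau$ active at $x_R(0)$ has gradient $-\lambda(1,0,1)$ there, with $\lambda\ge c/2$. For $0\le t\le1$, inequality (6) and $1-\cos t\ge t^2/3$ give:
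$$h(\tau,x_R(-t))\ge\tfrac c6Rt^2-CRt\,\mu(Rt).$$
Fix $L>1/\mu(1)$ with $cL/6-C\ge1$. For small $r$, take $t=L\mu(r)$ and $R=r/t<1$. The right side is then at least $r\mu(r)$, so (9) yields $\Theta(r\mu(r))\le\theta L\mu(r)$. This implies (10), since $\rho(r)$ is comparable to $r\mu(r)$ when $\nu(r)=r$.

(b) Suppose that $\Theta$ is infinite. For $0<R<1$, let $\tau$ be active at a point of the torus $\{|y|=R,\ |\bar y|=1-R\}$. By (9), $h(\tau,\cdot)$ vanishes on the backward orbit of that point. This orbit is dense in the torus, so $\tau$ is active on the whole torus.

At the points $(\pm Re_1,(1-R)e_1)$, the gradients are $-\lambda_\pm(\pm e_1,e_1)$ with $\lambda_\pm\ge c/2$. These gradients differ by at least $c$, while the points are $2R$ apart. As $R\to0$, this contradicts the uniform continuity of $\nabla h$ on $\mathcal T\times\mathcal S_2$. ∎

Combining the second example with Theorem 1 settles the question under the regularity assumed in the invariance theorem of [10]. In this case no gain is needed.

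**Corollary 2** (Continuously differentiable constraints). *For $\alpha\in\mathcal K$, the following are equivalent:*

1. *$\int_0^1ds/\alpha(s)<\infty$.*
2. *Every compact set that has a description and is forward invariant for a locally Lipschitz vector field has a description with rate $\alpha$.*
3. *Statement 2 holds with $\theta=1$ in (4).*

*Proof.* Statement 3 implies 2, and 2 implies 1 by Proposition 1(b).

Assume 1, and put $\tilde\alpha(s)=\sqrt{\Theta(s/2)}\,\alpha(s/2)$. Its integral (8) is $\tilde\Theta(s)=4\sqrt{\Theta(s/2)}$, which is a modulus. If the given description is of class $C^{1,\mu_0}$, set $\mu=\mu_0+\tilde\Theta$ and $\nu(r)=r$. For small $r$, we have $\tilde\Theta(\rho(r))\le\tilde\Theta(r)\le\rho(r)/r$. Theorem 1 therefore gives a description $h$ with rate $\tilde\alpha$ and some gain $\theta$.

For $\delta>0$, let $\sigma_\delta$ be a smooth function with $0\le\sigma_\delta'\le1$ that is the identity on $(-\infty,\delta]$ and is constant on $[2\delta,\infty)$. Then $\sigma_\delta(s)\ge s/2$ on $[0,2\delta]$, and $\sigma_\delta\circ h$ is a description of the same set. Choose $\delta$ with $\theta\sqrt{\Theta(\delta)}\le1$. Where $h\ge2\delta$, the derivative of $\sigma_\delta\circ h$ along $F$ is zero. Elsewhere on $\mathcal S$, it is at least:
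$$-\theta\tilde\alpha(h)\ge-\alpha(h/2)\ge-\alpha(\sigma_\delta(h)).$$
This proves 3. ∎

For example, a rate equal to $s\log^2(1/s)$ near zero suffices, whereas $s\log(1/s)$ and all locally Lipschitz rates do not. Osgood's integral also appears in [3]. There it is taken over negative values of $h$, and its divergence helps establish that a barrier inequality *implies* invariance. Here its convergence decides the converse.

The boundary of $\mathcal S_1$ contains equilibria. The boundary of $\mathcal S_2$ contains none, but it contains complete orbits, that is, orbits of solutions defined for all $t\in\mathbb R$. The next result shows that these features account for the two obstructions.

**Theorem 2** (Role of the boundary dynamics). *Let $F$ be $C^2$, and let $\mathcal S$ be forward invariant and have a $C^{1,\mu}$ description.*

- *(a) If $F$ has no zero on $\partial\mathcal S$ and $\Theta$ is finite, then $\mathcal S$ has a $C^{1,\mu}$ description satisfying (4) with $\theta=1$.*
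- *(b) If $\partial\mathcal S$ contains no complete orbit, then $\mathcal S$ has a $C^{1,\mu}$ description satisfying (4) with $\theta=0$.*

*Proof.* After a cutoff away from $\mathcal S$, the flow $\varphi_t$ of $F$ is complete. Fix $a_0\in\partial\mathcal S$. In both cases $F(a_0)\ne0$.

In case (a), choose $t_0>0$ so small that $t\mapsto\varphi_t(a_0)$ is injective on $[-t_0,4t_0]$ and $3t_0/2\le\Theta(1)$.

In case (b), choose $t_0>0$ with $\varphi_{-t_0}(a_0)\notin\mathcal S$. To see that this is possible, note that the interior of $\mathcal S$ is forward invariant, since each $\varphi_t$ is an open map. A backward orbit of $a_0$ that stayed in $\mathcal S$ would thus stay in $\partial\mathcal S$, and its limit set would contain a complete orbit. This choice also shows that the orbit of $a_0$ is not periodic, so $t\mapsto\varphi_t(a_0)$ is again injective.

Write $z=(z_1,z')\in\mathbb R\times F(a_0)^\perp$ and $X(z)=\varphi_{z_1}(a_0+z')$. For small $\varepsilon>0$, this is a $C^2$ diffeomorphism from a neighborhood of $\mathcal B^+=[-t_0,4t_0]\times\{|z'|\le\varepsilon\}$ onto its image. In these coordinates, $F$ is the constant field $e_1$. In case (b), shrink $\varepsilon$ so that the image of the face $z_1=-t_0$ misses $\mathcal S$.

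Let $\mathcal B=[-t_0,t_0]\times\{|z'|\le\varepsilon\}$. Finitely many sets of the form $X(\frac12\mathcal B)$ cover $\partial\mathcal S$. It therefore suffices to verify the hypotheses of Lemma 1 uniformly for $(a,p)\in\mathcal P$ with $a=X(\zeta)$ and $\zeta\in\frac12\mathcal B$.

Put $\tilde p=DX(\zeta)^\top p$. Since $X$ is $C^2$ and $r\le C\mu(r)$ on bounded intervals, (7) gives a constant $K>1$ such that:
$$\tilde p\cdot(z-\zeta)\ge-(K-1)\,\Omega(|z-\zeta|),\qquad z\in\mathcal B^+,\ X(z)\in\mathcal S.$$
Define $G$ by (11) with $\tilde p$ in place of $p$, $b=e_1$ and $s_0=3t_0$. Take $E(s)=2\Theta^{-1}(s/2)$ in case (a) and $E=0$ in case (b). Set $\hat G(z)=G(z-\zeta)$.

Let $z\in\mathcal B$ with $X(z)\in\mathcal S$, and let $s$ be a minimizer for $\hat G(z)$. Then $z+se_1\in\mathcal B^+$ and $X(z+se_1)\in\mathcal S$, so:
$$\hat G(z)\ge\Omega(|w|)+E(s),\qquad w=z-\zeta+se_1.\tag{22}$$
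The right side is bounded away from zero if $z\in\partial\mathcal B$ or $s=s_0$:

- If $|z'|=\varepsilon$, then $|w|\ge\varepsilon/2$.
- If $z_1=t_0$ or $s=s_0$, then $|w|\ge t_0/2$.
- If $z_1=-t_0$, which occurs only in case (a), then $|w|+s\ge t_0/2$.

Choose $\delta>0$, independent of $(a,p)$, such that $\hat G(z)>2\delta$ in these cases.

Let $\mathcal Z$ be the set of $z\in\mathcal B$ for which $X(z)\in\mathcal S$ and $\hat G(z)\le2\delta$ for at least one of the pairs $(a,p)$ under consideration. These pairs form a compact set, and $\hat G(z)$ is jointly continuous in $(a,p,z)$. Hence $\mathcal Z$ is compact, and it misses $\partial\mathcal B$. Take a smooth function $\chi$ with compact support in $X(\operatorname{int}\mathcal B)$ that equals $1$ near $X(\mathcal Z)$. With $\sigma_\delta$ as in the proof of Corollary 2, define:
$$H:=\sigma_\delta(2\delta)+\chi\cdot\big(\sigma_\delta\circ\hat G\circ X^{-1}-\sigma_\delta(2\delta)\big),$$
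where the product is extended by zero.

Near a point $X(z)\in\mathcal S$ with $z\in\mathcal B$ and $\hat G(z)\le2\delta$, we have $H=\sigma_\delta\circ\hat G\circ X^{-1}$. Near every other point of $\mathcal S$, the function $H$ is the constant $\sigma_\delta(2\delta)\ge\delta$. Properties (i)–(iii) follow from Lemma 2 and (22), as in Step 3 of Theorem 1.

At a point of the first kind, $s<s_0$, so Lemma 2 gives $\nabla H\cdot F\ge-E'(s)$. In case (b), this is (iv) with $\theta=0$. In case (a), (22) gives:
$$E'(s)=\alpha(E(s)/2)\le\alpha(\hat G(z)/2)\le\alpha(H(X(z))),$$
which is (iv) with $\theta=1$. Lemma 1 completes the proof. ∎

Since $F_2$ has no zero on $\partial\mathcal S_2$, Proposition 1(b) shows that the condition on $\alpha$ in part (a) cannot be weakened.

## V. Application to Optimal-Decay Filters and Backup CBFs

Suppose that an admissible controller with a locally Lipschitz closed loop renders $\mathcal S$ forward invariant. By Remark 1, the filter (5) with $\alpha(s)=\sqrt s$ is feasible on $\mathcal S$ for every $C^{1,1}$ description, without the strictness assumption of [10, Prop. 2]. Because (5) chooses its gain separately at each state, one might hope that it also tolerates slower rates. The next result shows that it does not in general.

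**Proposition 2** (Infeasibility for every $C^{1,1}$ description). *Consider $\dot x=F_1(x)+ux$ with $u\in[0,1]$, for which $u=0$ renders $\mathcal S_1$ forward invariant. Let $h$ be any $C^{1,1}$ description of $\mathcal S_1$, and suppose that $\liminf_{s\to0^+}\alpha(s)/\sqrt s=0$. Then (5) is infeasible at $x=(R,0,1-R)$ for all sufficiently small $R>0$.*

*Proof.* A constraint active at $x$ has gradient $-\lambda(1,0,1)$ with $\lambda>0$. It requires $-\lambda u\ge0$, so $u=0$.

For $0<t\le1$, let $\tau_t$ be active at the point $x_R(t)$ from the proof of Proposition 1. Its gradient there is $-\lambda_t(\cos t,\sin t,1)$ with $c/2\le\lambda_t\le C$. Since $|x_R(t)-x|\le Rt$ and $F_1(x)=(0,R,0)$, we obtain, for small $R$:
$$h(\tau_t,x)\le CRt^2,\qquad\nabla h(\tau_t,x)\cdot F_1(x)\le-\lambda_tR\sin t+CR^2t\le-\tfrac c8Rt.$$
Feasibility would require $cRt/8\le\omega\,\alpha(CRt^2)$ for all $t\in(0,1]$, contrary to the assumption on $\alpha$. ∎

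Backup CBFs fall on the favorable side of Theorem 2. Let $k_{\rm b}:\mathbb R^n\to\mathcal U$ be a backup controller with closed-loop vector field $F_{\rm b}$ and flow $\varphi_t$. Given a safety constraint $h_{\rm c}$, a backup set $\mathcal S_{\rm b}=\{h_{\rm b}\ge0\}$ and a horizon $T>0$, the implicit safe set is:
$$\mathcal S_I=\{x\mid h_{\rm b}(\varphi_T(x))\ge0,\ \ h_{\rm c}(\varphi_\tau(x))\ge0\ \ \forall\tau\in[0,T]\}.\tag{23}$$
We call the functions $h_{\rm c}\circ\varphi_\tau$ the *path constraints*.

**Assumption 1.** The vector field $F_{\rm b}$ is complete, and $F_{\rm b}$, $h_{\rm c}$ and $h_{\rm b}$ are $C^2$. The set $\mathcal S_{\rm b}$ is nonempty and compact, $h_{\rm c}>0$ on $\mathcal S_{\rm b}$, and $\nabla h_{\rm b}\cdot F_{\rm b}>0$ wherever $h_{\rm b}=0$. The constraints in (23) are well-posed in the sense of Definition 1.

It is known that the backup input satisfies the barrier inequalities for (23) with some class $\mathcal K$ functions [9, Lem. 2], and [10] points out the difficulty of finding them. The first two parts of the next result are elementary observations about these constraints. The third shows that the difficulty belongs to the constraints and not to the set.

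**Corollary 3** (Backup CBFs). *Let Assumption 1 hold.*

- *(a) Let $M>0$ be an upper bound for $L_{F_{\rm b}}^2h_{\rm c}$ on $\mathcal S_I$. At every $x\in\mathcal S_I$, the input $k_{\rm b}(x)$ satisfies the inequalities in (5) for all path constraints, with $\omega=1$ and $\alpha(s)=\sqrt{2Ms}$.*
- *(b) Suppose that $x\in\mathcal S_I$, $h_{\rm c}(x)>0$, and some path constraint is active at $x$. If $\Theta$ is infinite, then for every $\omega\ge0$ the input $k_{\rm b}(x)$ violates at least one of these inequalities.*
- *(c) The set $\mathcal S_I$ has a $C^{1,1}$ description for which $k_{\rm b}(x)$ satisfies all inequalities in (5), for every $x\in\mathcal S_I$, $\alpha\in\mathcal K$ and $\omega\ge0$.*

*Proof.* Solutions starting in $\mathcal S_{\rm b}$ satisfy $h_{\rm b}>0$ at all positive times. Hence $\mathcal S_I$ is forward invariant, and $\mathcal S_{\rm b}$ lies in its interior. The set $\mathcal S_I$ is compact because it is a closed subset of $\varphi_{-T}(\mathcal S_{\rm b})$.

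Fix $x\in\mathcal S_I$ and put $\eta(t)=h_{\rm c}(\varphi_t(x))$, which is nonnegative for $t\ge0$. Since $D\varphi_\tau(x)F_{\rm b}(x)=F_{\rm b}(\varphi_\tau(x))$, the derivative of the path constraint $\tau$ under the backup input is $\dot\eta(\tau)$.

For (a), we have $0\le\eta(\tau)+t\dot\eta(\tau)+Mt^2/2$ for all $t\ge0$, and therefore $\dot\eta(\tau)\ge-\sqrt{2M\eta(\tau)}$. For (b), the inequalities would give $\Theta(h_{\rm c}(x))\le\omega T$ by (9), which is impossible. For (c), the map $\varphi_T$ sends $\mathcal S_I$ into $\mathcal S_{\rm b}$, so no complete orbit lies in $\partial\mathcal S_I$. Theorem 2(b) applies with $\mu(r)=r$. ∎

**Remark 2.** Chen et al. [8] make the path inequalities feasible for every $\alpha$ in a different way. They keep the constraints and subtract $\dot\eta(\tau)$ from their derivatives, which corresponds to moving the index $\tau$ with time. Part (c) keeps the standard barrier inequality and replaces the constraints by fixed functions of the state.

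## VI. Conclusion

This paper characterized the class $\mathcal K$ functions that can certify all compact, well-posed invariant sets when infinitely many constraints may be chosen freely. The answer is one integral condition relating the decay rate to the regularity of the constraints and of the dynamics. For Lipschitz dynamics, the threshold moves from the square root for $C^{1,1}$ constraints to the convergence of Osgood's integral for $C^1$ constraints. For $C^2$ dynamics, every obstruction requires a complete orbit in the boundary, so none occurs for backup sets satisfying Assumption 1.

The descriptions constructed here are generally infinite and depend on the closed loop being certified. The results concern feasibility on the safe set. They do not establish continuity of the optimizer of (5), for which [10] assumes strict feasibility.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

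[2] M. Nagumo, "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen," *Proc. Phys.-Math. Soc. Japan*, vol. 24, 1942.

[3] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," *IEEE Control Syst. Lett.*, vol. 5, no. 2, 2021.

[4] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[5] J. Zeng, B. Zhang, Z. Li, and K. Sreenath, "Safety-critical control using optimal-decay control barrier function with guaranteed point-wise feasibility," in *Proc. Amer. Control Conf.*, 2021.

[6] P. Ong, M. H. Cohen, T. G. Molnar, and A. D. Ames, "On the properties of optimal-decay control barrier functions," in *Proc. IEEE Conf. Decis. Control*, 2025.

[7] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

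[8] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. IEEE Conf. Decis. Control*, 2021.

[9] T. G. Molnar and A. D. Ames, "Safety-critical control with bounded inputs via reduced order models," in *Proc. Amer. Control Conf.*, 2023.

[10] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477, 2026.

[11] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez, "Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints," arXiv:2610.18675, 2026.

[12] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, no. 4, pp. 508–519, 1970.

[13] R. Lin, F. Pasqualetti, and M. Egerstedt, "On the degree of safety: Beyond safe or unsafe with control barrier functions," arXiv:2609.03319, 2026.

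[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[15] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[16] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier-value functions for safety-critical control," in *Proc. IEEE Conf. Decis. Control*, 2021.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[18] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, no. 2, 1963.
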